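# ON A SHARP LOWER BOUND FOR THE CONVERGENCE OF NONPARAMETRIC POSTERIOR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## Summary

Call a prior on densities infinite-dimensional if it vanishes on every set of finite Hausdorff dimension in the Hellinger metric. For such a prior, and for i.i.d. data from prior-almost every density $f_0$, we prove two lower bounds. The expected posterior mass beyond distance $M/\sqrt n$ from $f_0$ has upper limit at least $e^{-M^2}$, and $n$ times the expected posterior squared distance has upper limit at least $1/e$. An infinite-dimensional prior with full support on the densities on $[0,1]$ attains both bounds almost everywhere, so no logarithmic factor is forced. The threshold $1/e$ is abrupt: for any prior or estimator, the densities at which it is beaten form a set whose Hausdorff dimension is bounded by a universal constant. No condition on likelihood ratios is needed.

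*Key words:* Hellinger distance; Lower bound; Metric dimension; Posterior distribution; Rates of convergence.

## 1. Introduction

The general theorems of Ghosal, Ghosh & van der Vaart (2000), Shen & Wasserman (2001) and Walker, Lijoi & Prünster (2007) bound the rate of convergence of a posterior distribution by the larger of two sequences. One of them, $\phi_n$, measures the prior mass near the true density. Lijoi, Prünster & Walker (2007) argued that $\phi_n$ is at least of order $\sqrt{(\log n)/n}$ for priors without point masses, and took this as evidence that the parametric rate is out of reach for nonparametric priors. However, $\phi_n$ is only an ingredient of an upper bound. It remains to be seen how fast the posterior itself can converge.

Existing lower bounds require additional structure. Castillo (2008) treats Gaussian process priors. Hoffmann, Rousseau & Schmidt-Hieber (2015) bound from below the worst-case posterior mass outside a ball, under a regularity condition on the experiment. Barron & Hengartner (1998) study superefficiency for Kullback–Leibler loss. For Hellinger loss, finite metric dimension suffices for estimation at rate $n^{-1/2}$; see Le Cam (1973) and, for posteriors, Birgé (2015). The converses based on Fano's lemma, as in Birgé (1983) and Yang & Barron (1999), need the Kullback–Leibler divergence to be controlled by the Hellinger distance. Without such control a rare observation may reveal a great deal about the density, and large entropy need not force a slow rate. This observation is old (see Birgé, 1983, 1986), and our examples make use of it.

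We show that a converse holds without any such control once the constant in the risk is taken into account, and we find the critical constant. A squared Hellinger risk eventually below $c/n$, with $c<1/e$, confines the true density to a set of Hausdorff dimension at most $D$, where $D$ depends neither on the procedure nor on $c$. The asymptotic constant $1/e$ is attained by an ordinary posterior on a set of infinite dimension. To our knowledge, neither the threshold nor the dimension bound has appeared before.

The lower bounds are stated in Section 2, and priors attaining them are built in Section 3. Section 4 comments on the scope of the results. All proofs are in the Appendix.

## 2. A lower bound for the posterior rate

### 2.1. Background and notation

Let $\mathbb F$ be the set of densities with respect to a $\sigma$-finite measure $\lambda$ on a Polish space. It is separable under the Hellinger distance $h(f,g)=\|\sqrt f-\sqrt g\|$, where the norm is that of $L_2(\lambda)$. We write
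$$d_{KL}(f,f_0)=\int f_0\log(f_0/f)\,d\lambda,\qquad d_2(f,f_0)=\int (f_0-f)^2/f\,d\lambda .$$
A density $f_0$ is in the $\chi^2$-support of a prior $\Pi$ if $\Pi\{d_2(f,f_0)<\beta\}>0$ for all $\beta>0$.

Let $\Pi_n$ be any version of the posterior given $X_1,\dots,X_n$, and let $E_0$ denote expectation when the observations are i.i.d. from $f_0$. In Lijoi *et al.* (2007), $\varepsilon_n$ is a rate of convergence at $f_0$ if, for some fixed $M$,
$$\Pi_n\{f:h(f,f_0)>M\varepsilon_n\}\to0\quad\text{in probability}.\tag{1}$$
The usual prior concentration rate $\phi_n$ is required to satisfy, among other things,
$$\Pi\{f:d_{KL}(f,f_0)\le\phi_n^2\}\ge\exp(-Cn\phi_n^2)\tag{2}$$
for some $C>0$. The quantities that we bound are
$$q_n(f_0,M)=E_0\,\Pi_n\{f:h(f,f_0)>M/\sqrt n\},\qquad \rho_n(f_0)=E_0\int h^2(f,f_0)\,\Pi_n(df).$$

A set is *$r$-separated* if its distinct points are at distance at least $r$. We say that $S\subset\mathbb F$ has *metric dimension at most $D$* if there is a constant $C$ such that, for all $0<r\le R$, every $r$-separated subset of $S$ of diameter at most $R$ has at most $C(R/r)^D$ points. The closure of $S$ then has Hausdorff dimension at most $D$.

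A prior is *infinite-dimensional* if it gives mass zero to every Borel set of finite Hausdorff dimension. For example, suppose that for every $k$ some vector $(\int_{A_1}f,\dots,\int_{A_k}f)$ has a Lebesgue density under $\Pi$, as happens for Pólya trees. Since these vectors are Lipschitz functions of $f$, the prior is infinite-dimensional.

### 2.2. The lower bound

The mere absence of point masses already has a consequence, which follows from Le Cam's two-point method.

**Proposition 1.** *For any prior, there are only countably many $f_0$ at which (1) holds with $\varepsilon_n=n^{-1/2}$, and only countably many at which $\limsup_n n\rho_n(f_0)<1/(4e)$.*

Thus, with $M$ held fixed, a prior without point masses does miss the rate $n^{-1/2}$ almost everywhere. This applies equally to parametric priors. The next two results identify the levels at which dimension matters.

**Theorem 1.** *For any prior and any $M>0$, the set*
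$$\{f_0:\ \limsup_n q_n(f_0,M)<e^{-M^2}\}$$
*is a countable union of sets of finite metric dimension.*

**Theorem 2.** *There is a universal constant $D<\infty$ such that, for any prior, the set*
$$\{f_0:\ \limsup_n n\rho_n(f_0)<1/e\}$$
*is a countable union of sets of metric dimension at most $D$. In particular, its Hausdorff dimension is at most $D$.*

These three results use only the fact that $\Pi_n$ is a probability measure on $\mathbb F$ depending measurably on the data. They therefore cover point estimators, fractional posteriors and priors that change with $n$.

**Corollary 1.** (i) *If $\Pi$ is infinite-dimensional then, for $\Pi$-almost every $f_0$,*
$$\limsup_n n\rho_n(f_0)\ge\frac1e,\qquad \limsup_n q_n(f_0,M)\ge e^{-M^2}\quad\text{for all }M>0.\tag{3}$$
(ii) *For any prior, and $\Pi$-almost every $f_0$ with $\limsup_n n\rho_n(f_0)<1/e$, one has $\Pi\{h(f,f_0)\le r\}\ge r^{D+1}$ for all small $r$.*

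Part (ii) gives the sequence $\sqrt{(\log n)/n}$ a different role. At almost every density where the posterior beats $1/e$, a universal multiple of it is an *upper* bound for the prior concentration rate, measured with Hellinger balls.

## 3. On the attainment of the bound

We now take $\lambda$ to be Lebesgue measure on $[0,1]$.

### 3.1. A prior with independent blocks

For $j\ge4$, put $I_j=(2^{-j},2^{1-j}]$ and
$$w_j=4^{-j^2},\qquad p_j=j^{-1/2},\qquad \delta_j=p_j2^{-j},\qquad \ell_j=2^{-j}-\delta_jw_j .$$
Fix a nondecreasing sequence of integers $m_j\ge2^{j^2}$, and cut the right half of $I_j$ into $m_j$ equal cells.

Given $\omega=(\omega_j)_{j\ge4}$ with $\omega_j\in\{0,\dots,m_j\}$, define a density $f_\omega$ as follows. It equals $1$ on $(1/8,1]$, and is constant on each cell and on the left half of each $I_j$. If $\omega_j=0$, the left half of $I_j$ has mass $\ell_j$ and each cell of $I_j$ has mass $\delta_jw_j/m_j$. If $\omega_j=i\ge1$, this allocation is changed by moving mass $w_j$ from the left half to the $i$th cell.

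Let $\Pi$ be the law of $f_\omega$ when the $\omega_j$ are independent, equal to $0$ with probability $1-p_j$, and otherwise uniform on $\{1,\dots,m_j\}$. Its support is the compact set $\mathbb S$ of all the $f_\omega$.

**Theorem 3.** *For every such sequence $(m_j)$, the prior $\Pi$ is infinite-dimensional and*
$$\limsup_n\sup_{f_0\in\mathbb S}n\rho_n(f_0)=\frac1e,\qquad \limsup_n\sup_{f_0\in\mathbb S}q_n(f_0,M)=e^{-M^2}\quad\text{for all }M>0.\tag{4}$$
*Hence (1) holds at every $f_0\in\mathbb S$ whenever $n\varepsilon_n^2\to\infty$. Moreover:*

(a) *if $m_j=2^{j^2}$, every $f_0\in\mathbb S$ is in the $\chi^2$-support of $\Pi$;*

(b) *given any positive $\psi_n\to0$, one can instead choose $(m_j)$ so that, for $\Pi$-almost every $f_0$, every sequence satisfying (2) has $\phi_n>\psi_n$ for all large $n$.*

The constant arises as follows. A cell carrying extra mass $w$ receives no observation with probability about $e^{-nw}$. The posterior then favours $\omega_j=0$, at a loss of about $w$, and the maximum of $nwe^{-nw}$ is $1/e$. One observation in the cell essentially locates it, however many cells there are.

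### 3.2. A prior with full support

Large support is often regarded as part of what makes a prior nonparametric. It can be had at no cost in the constants.

**Theorem 4.** *There is an infinite-dimensional prior, whose Hellinger support consists of all densities on $[0,1]$, for which all the inequalities in (3) are equalities at $\Pi$-almost every $f_0$.*

## 4. Discussion

In a regular $k$-parameter model, the Bernstein–von Mises theorem gives $nh^2(f,f_0)$ the limit law $\chi^2_k/2$, jointly over the data and a posterior draw $f$. The mean of this law is at least $1/2$. The priors of Section 3 therefore have a smaller asymptotic risk than the posterior in a regular one-parameter model. Theorem 3(b) also shows that a lower bound on $\phi_n$, however slowly it tends to zero, does not by itself make the posterior converge more slowly than $n^{-1/2}$.

The lower bounds concern upper limits, and this cannot be changed: the proof of Theorem 3 also gives $\liminf_n n\rho_n(f_0)=0$ on $\mathbb S$. The extremal priors rely on unbounded likelihood ratios, and are intended to mark the limit of general theory rather than for applications.

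Two constants are left undetermined. The value of $D$ produced by our proof is very large, and we do not know the smallest admissible one. Nor do we claim that $1/(4e)$ is optimal in Proposition 1.

## 5. Appendix

We identify $f$ with $u=\sqrt f\in L_2(\lambda)$, and write $z$ for the square root of a posterior draw. Put
$$s_u(x)=\prod_{i=1}^nu(x_i),\qquad \Lambda_n(dx,dz)=\lambda^n(dx)\,\Pi_n(dz\mid x).$$
Then
$$\int s_us_{u'}\,d\Lambda_n=\Big(1-\tfrac12\|u-u'\|^2\Big)^n,\qquad \rho_n(u)=\int s_u^2\,\|u-z\|^2\,d\Lambda_n,\tag{5}$$
and $q_n(u,M)$ is the integral of $s_u^2$ over $\{\|u-z\|>M/\sqrt n\}$.

The *variance* of a finite set with barycentre $y$ is
$$\operatorname{avg}_u\|u-y\|^2=\tfrac12\operatorname{avg}_{u,u'}\|u-u'\|^2.$$
It is at most the squared radius of any ball containing the set. For an $a$-separated set of $k\ge2$ points it is at least $(k-1)a^2/(2k)\ge a^2/4$. The *aspect ratio* of a finite set is its diameter divided by its smallest positive distance. Balls are closed.

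### A.1. Proof of Proposition 1

Let $\|u-u'\|=h$ and $J_n=\int s_u^2s_{u'}^2/(s_u^2+s_{u'}^2)\,d\Lambda_n$, with $0/0=0$. By (5) and the Cauchy–Schwarz inequality, $J_n\ge\frac12(1-h^2/2)^{2n}$. Minimising the integrands over $z$ gives
$$\rho_n(u)+\rho_n(u')\ge h^2J_n,\qquad q_n(u,M)+q_n(u',M)\ge J_n\quad\text{if }nh^2>4M^2 .$$
Take $n=\lfloor h^{-2}\rfloor+1$ in the first inequality and $n=\lfloor4M^2h^{-2}\rfloor+1$ in the second. It follows that, for $c<1/(4e)$, neither of the sets
$$\{u:n\rho_n(u)\le c\ \text{ for all } n\ge n_0\},\qquad\{u:q_n(u,M)\le e^{-4M^2}/5\ \text{ for all } n\ge n_0\}$$
contains arbitrarily close pairs of distinct points. By separability both are countable. Now take the union over rational $c$ and integers $M,n_0$. ∎

### A.2. Proof of Theorem 1

We need a Ramsey-type lemma, in the spirit of Bartal, Linial, Mendel & Naor (2005), which we prove by a standard increment argument. The polynomial dependence on $l$ will be essential for Theorem 2.

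**Lemma 1.** *For $K\ge1$ and $\xi>0$ there is $\kappa=\kappa(K,\xi)$ with the following property. For every integer $l\ge2$, a finite subset of a Hilbert space with at least $l^\kappa$ points and aspect ratio at most $K$ contains $l$ points whose squared mutual distances lie in $[d,(1+\xi)d]$ for some $d>0$.*

**Proof.** Scale the set $T$ to have diameter $1$. Choose an integer $J\ge6K^2/\xi$, and put $\alpha=1/J$ and $L=Jl$.

Suppose first that, for some centre $z$, there are $L$ points of $T$ with
$$\|u-z\|\le1,\qquad|\langle u-z,u'-z\rangle|\le\alpha\quad(u\ne u').\tag{6}$$
For $l$ of them, $\|u-z\|^2$ lies in a common interval of length $\alpha$. Their squared distances are at least $K^{-2}$ and lie in an interval of length $6\alpha\le\xi K^{-2}$, as required.

Suppose now that there are no such $L$ points. Let $N(t)$ be the largest number of points of $T$ in a ball of squared radius $t$, with $N(t)=0$ for $t<0$. In a ball with centre $z$ and squared radius $t\le1$, take a maximal family satisfying (6). It has fewer than $L$ members. Every other point $u'$ of $T$ in the ball satisfies $\pm\langle u-z,u'-z\rangle>\alpha$ for some member $u$ and some sign, so that
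$$\|u'-z\mp\alpha(u-z)\|^2\le t-\alpha^2.$$
Hence $1+N(t)\le2L\{1+N(t-\alpha^2)\}$, and $|T|=N(1)<(2Jl)^{J^2+1}$. This contradicts $|T|\ge l^\kappa$ if $\kappa$ is large enough in terms of $J$. ∎

**Proof of Theorem 1.** By separability it suffices to consider a set $S$ on which $q_n(\cdot,M)\le\beta<e^{-M^2}$ for all $n\ge n_0$, and whose diameter is as small as we please in terms of $M,\beta,n_0$. Choose $\xi>0$ and integers $l\ge k\ge2$ with
$$\exp\Big\{-\frac{(1+\xi)kM^2}{2(k-1)}\Big\}>\sqrt\beta+\sqrt{k/l}.\tag{7}$$

Suppose that $S$ contains $l$ points with squared distances in $[d,(1+\xi)d]$. Let $n$ be the least positive integer with $M^2/n<(k-1)d/(2k)$. By the bounds on the variance, a ball of radius $M/\sqrt n$ contains fewer than $k$ of these points. Averaging over the $l$ points and using the Cauchy–Schwarz inequality,
$$\operatorname{avg}s_u\le\big(\operatorname{avg}s_u^2\,\mathbf 1\{\|u-z\|>M/\sqrt n\}\big)^{1/2}+\sqrt{k/l}\,\big(\operatorname{avg}s_u^2\big)^{1/2}.$$
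Taking norms in $L_2(\Lambda_n)$ and using (5), we obtain, provided $n\ge n_0$,
$$\{1-(1+\xi)d/2\}^{n/2}\le\sqrt\beta+\sqrt{k/l}.$$
As $d\to0$ we have $n\to\infty$, and the left side tends to the left side of (7). So no such $l$ points exist if $S$ has small enough diameter.

By Lemma 1 with $K=4$, a $\sigma/4$-separated subset of $S$ of diameter at most $\sigma$ then has fewer than $l^\kappa$ points. Thus, for every $\sigma$, each subset of $S$ of diameter at most $\sigma$ splits into at most $l^\kappa$ sets of diameter at most $\sigma/2$. Iterating shows that $S$ has finite metric dimension. ∎

### A.3. Proof of Theorem 2 and Corollary 1

A finite set $C$ in a Hilbert space, with barycentre $y$ and variance $v>0$, will be called a *$\theta$-cluster* if, for all $z$,
$$\operatorname{avg}_{u\in C}\frac1{\|u-z\|^2+\theta v}\le\frac1{\max\{v,\ \|y-z\|^2+0.9v\}}.$$
By the Cauchy–Schwarz inequality, a $\theta$-cluster satisfies
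$$\operatorname{avg}_{u\in C}a_u^2\big(\|u-z\|^2+\theta v\big)\ge\big(\operatorname{avg}_{u\in C}a_u\big)^2\max\{v,\ \|y-z\|^2+0.9v\}\tag{8}$$
for all $z$ and all real numbers $a_u$.

**Lemma 2.** *There is a universal $\gamma$ such that, for $0<\theta\le1/2$, every finite subset of a Hilbert space with at least $\theta^{-\gamma}$ points and aspect ratio at most $192$ contains a $\theta$-cluster.*

**Proof.** Put $\xi=1/4000$ and $l=\lceil4000/\theta^2\rceil$. For a suitable universal $\gamma$, Lemma 1 provides $l(l+1)$ points whose squared distances, after scaling, lie in $[1,1+\xi]$.

Partition these points into sets $C_1,\dots,C_{l+1}$ of size $l$, each chosen to have maximal variance among the points not yet used. The variances satisfy $1\ge v_1\ge\dots\ge v_{l+1}\ge1/4$, so $v_i-v_{i+1}\le1/l$ for some $i\le l$. Let $C=C_i$ and $v=v_i$, and place the origin at the barycentre of $C$. Note that $\|u\|^2\le2$ on $C$.

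Replacing $u\in C$ by $u'\in C_{i+1}$ changes the variance by
$$\frac{\|u'\|^2-\|u\|^2}{l}-\frac{\|u'-u\|^2}{l^2},$$
which cannot be positive. Averaging over $u'$ gives $v_{i+1}\le\|u\|^2+2/l$. Therefore
$$\|u\|^2\ge v-3/l\ge v-\theta v/2\qquad(u\in C).\tag{9}$$

Fix $z$ and put
$$t_u=2\langle u,z\rangle,\qquad \Delta_u=\|u-z\|^2+\theta v,\qquad A=\|z\|^2+v+\theta v/2.$$
By (9), $\Delta_u\ge A-t_u$. It follows that
$$\frac1{\Delta_u}\le\frac1A+\frac{t_u}{A^2}+\frac{t_u^2}{A^2\min(A,\Delta_u)}.\tag{10}$$
For $t_u\ge0$ this is a consequence of $(A+t_u)\Delta_u\ge A^2-t_u^2$. For $t_u<0$ it follows from the identity $(A-t)^{-1}=A^{-1}+tA^{-2}+t^2A^{-2}(A-t)^{-1}$.

Since $\sum t_u=0$,
$$\Big\|\sum_u t_uu\Big\|^2=-\frac12\sum_{u,u'}t_ut_{u'}\|u-u'\|^2\le\frac{1+\xi l}2\sum_u t_u^2 .$$
Together with $\sum t_u^2=2\langle\sum t_uu,z\rangle$, this yields
$$\operatorname{avg}t_u^2\le2(\xi+1/l)\|z\|^2\le\|z\|^2/1000.$$

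We now bound the average of $t_u^2/\min(A,\Delta_u)$. If $\|u-z\|\ge1/2$, then $A\le2\|u-z\|^2+21/4\le24\Delta_u$. Such points contribute at most
$$0.024\,\|z\|^2/A\le0.1\min(v,\|z\|^2),$$
because $A\ge\max(v,\|z\|^2)$ and $v\ge1/4$. At most one point has $\|u-z\|<1/2$. For that point $\|z\|\le2$, $t_u^2\le32$ and $\min(A,\Delta_u)\ge\theta/4$, so it contributes at most $128/(l\theta)\le\theta v/2$.

With $E=\theta v/2+0.1\min(v,\|z\|^2)$, averaging (10) gives
$$\operatorname{avg}\Delta_u^{-1}\le(A+E)/A^2\le1/(A-E).$$
Finally, $A-E\ge\max\{v,\|z\|^2+0.9v\}$. ∎

**Proof of Theorem 2.** By separability it suffices to consider a set $S$ such that, for some $\tau\in(0,1/2]$ and $n_0$,
$$\sup_S\rho_n\le\frac{(1-\tau)^2}{en}\quad(n\ge n_0),\qquad(\operatorname{diam}S)^2\le\min\Big\{\frac\tau2,\frac1{2n_0}\Big\}.$$
For $0<w\le(\operatorname{diam}S)^2$ there is an integer $n=n(w)\ge n_0$ in $[(1-\tau)/w,(1-\tau/2)/w]$. Since $1-t\ge e^{-t/(1-t)}$, the first integral in (5) is then at least $\exp\{-\|u-u'\|^2/(2w)\}$ for $u,u'\in S$.

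For a finitely supported probability $\nu$ on $S$, write $s_\nu=\int s_u\,\nu(du)$. We identify a finite set with its uniform distribution. With $n=n(w)$, and by Jensen's inequality,
$$\sup_S\rho_n\le\frac{(1-\tau)w}e,\qquad e^{-\operatorname{var}(\nu)/w}\le\int s_\nu^2\,d\Lambda_n\le1.\tag{11}$$

*Step 1: a single cluster.* Let $C\subset S$ be a $\theta$-cluster with variance $v$. Take $w=v$, and integrate (8) with $a_u=s_u$. By (11),
$$(1-\tau)v/e+\theta v\ge v/e.$$
Hence $S$ contains no $(\tau/3)$-cluster.

*Step 2: a cluster of clusters.* Let $C_i\subset S$ be finitely many $0.1$-clusters, with variances $v_i$ and distinct barycentres $y_i$. Suppose that the $y_i$ form a $\theta$-cluster with variance $w\ge4\max v_i$. We claim that, with $\bar v=\operatorname{avg}v_i$,
$$\theta\ge\bar v/(5w).\tag{12}$$
This bound does not involve $\tau$, which is why $D$ will be universal.

The $y_i$ lie in the convex hull of $S$, so $n=n(w)$ is defined. Integrate (8) for $C_i$. By (11) and $e^{-1/4}\ge3/4$,
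$$\frac we+0.1v_i\ge\int s_{C_i}^2\|y_i-z\|^2\,d\Lambda_n+0.675v_i .$$
Next integrate (8) for the set of barycentres, with $a_{y_i}=s_{C_i}$. The average of the uniform distributions on the $C_i$ has variance $w+\bar v$, so
$$\operatorname{avg}_i\int s_{C_i}^2\|y_i-z\|^2\,d\Lambda_n+\theta w\ge we^{-(w+\bar v)/w}\ge\frac{w-\bar v}e .$$
Combining the two displays gives $\theta w\ge(0.575-1/e)\bar v\ge\bar v/5$, which is (12).

*Step 3: three covering bounds.* Call $u\in S$ *$\sigma$-crowded* if the ball of radius $\sigma$ about $u$ contains a $0.1$-cluster $C\subset S$ of variance at least $\sigma^2/64$. The barycentre of $C$ is then within $\sigma$ of $u$, and its variance is at most $\sigma^2$.

Let $U\subset S$ be finite and put $m=(3/\tau)^\gamma$. We claim the following.

(A) If $\operatorname{diam}U\le R$, then $U$ splits into at most $m$ sets of diameter at most $R/32$.

(B) If $\operatorname{diam}U\le\sigma$ and no point of $U$ is $\sigma$-crowded, then $U$ splits into at most $10^\gamma$ sets of diameter at most $\sigma/2$.

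(C) Let $\operatorname{diam}U\le R$, let $\sigma=2^{-j}R$ with $j\ge5$, and let $a\ge\max(6\sigma,R/64)$. If every point of $U$ is $\sigma$-crowded, then $U$ splits into at most $16^{\gamma j}$ sets of diameter at most $2a$.

A maximal $a$-separated subset of $U$ with $N$ points induces a partition of $U$ into $N$ sets of diameter at most $2a$. It therefore suffices to bound the sizes of separated subsets.

For (A), an $R/64$-separated subset with at least $m$ points would contain a $(\tau/3)$-cluster by Lemma 2, contrary to Step 1.

For (B), a $\sigma/4$-separated subset with at least $10^\gamma$ points would contain a $0.1$-cluster of variance at least $\sigma^2/64$. Its points would then be $\sigma$-crowded.

For (C), suppose that an $a$-separated subset has at least $16^{\gamma j}$ points, and attach to each a cluster witnessing that it is crowded. The distances between the barycentres lie in $[2a/3,2R]$, so their aspect ratio is at most $192$. By Lemma 2, some of them form a $16^{-j}$-cluster, whose variance $w$ satisfies $4\sigma^2\le w\le2R^2$. Then (12) gives $16^{-j}\ge4^{-j}/640$, which is false for $j\ge5$.

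*Step 4: counting.* Let $P(k)$ be the supremum, over all $r>0$, of the sizes of finite $r$-separated subsets of $S$ of diameter at most $2^kr$. Let $T$ be such a subset and put $R=2^kr$. For $5\le j\le k$, let $T_j$ consist of the points of $T$ that are $2^{-j}R$-crowded but are not $2^{-i}R$-crowded for any $5\le i<j$. Let $T_*$ consist of the remaining points.

For $j\le8$, (C) with $a=R/4$ gives $|T_j|\le16^{8\gamma}P(k-1)$.

For $j\ge9$, apply (C) with $a=R/64$, and then (B) successively with $\sigma=2^{-5}R,\dots,2^{1-j}R$. This splits $T_j$ into at most $160^{\gamma j}$ sets of diameter at most $2^{-j}R$. Hence $|T_j|\le160^{\gamma j}P(k-j)$.

For $T_*$, apply (A), and then (B) with $\sigma=2^{-i}R$ for $5\le i\le k$. The resulting sets have diameter less than $r$, so each has at most one point. Hence $|T_*|\le m10^{\gamma k}$.

With $b=4\cdot16^{8\gamma}$, we conclude that
$$P(k)\le mb^k+\sum_{j=1}^kb^jP(k-j)\qquad(k\ge0).$$
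By induction, $P(k)\le m(2b)^k$. Thus $S$ has metric dimension at most $D=\log_2(2b)$, which is universal. ∎

**Proof of Corollary 1.** An infinite-dimensional prior vanishes on the closure of any set of finite metric dimension. Part (i) therefore follows from Theorem 2, from Theorem 1 for rational $M$, and from monotonicity in $M$.

For (ii), cover a set $S$ of metric dimension at most $D$ by $O(2^{kD})$ closed sets of diameter at most $2^{-k}$. Those of prior mass below $2^{-k(D+1/2)}$ have total mass $O(2^{-k/2})$. By the Borel–Cantelli lemma, almost every $f_0\in S$ has
$$\Pi\{h(f,f_0)\le2^{-k}\}\ge2^{-k(D+1/2)}$$
for all large $k$. Together with Theorem 2, this implies the claim. ∎

### A.4. Proof of Theorem 3

Let $f_0=f_{\omega^0}$, and let $H_j$ be the contribution of $I_j$ to $h^2(f_\omega,f_0)$. It vanishes if $\omega_j=\omega_j^0$, and otherwise lies in $[w_j/2,2w_j]$. If one of $\omega_j,\omega_j^0$ is zero, then $H_j\le(1+w_j/\ell_j)w_j$. In the next two parts of the proof, $C$ denotes an absolute constant whose value may change.

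*A single block.* Fix $j$, drop it from the subscripts, and put $x=nw$. Let $N_0$ be the number of observations in the left half of $I_j$, and $N_i$ the number in cell $i$. The likelihood factorises over the blocks. The posterior law $Q$ of $\omega_j$ has weights proportional to $1-p$ at $0$ and to $(p/m)L_i$ at $i\ge1$, where
$$L_i=\zeta^{N_0}B^{N_i},\qquad\zeta=1-w/\ell,\qquad B=1+m/\delta .$$

Suppose that $\omega^0_j=0$. Then $Q(\omega_j\ne0)\le(2p\operatorname{avg}L_i)^{1/2}$. The expectation of $(\operatorname{avg}L_i)^{1/2}$ is the Hellinger affinity between the true law of the sample and a mixture of alternatives. It can only increase if we record merely which observations fall in the right half of $I_j$. These indicators are i.i.d. Bernoulli under both laws, with parameters $\delta w$ and $(1+\delta)w$ respectively, and the affinity between these Bernoulli laws is at most $1-w/4$. Hence
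$$E_0Q(\omega_j\ne0)\le\sqrt{2p}\,e^{-x/4}.\tag{13}$$

Suppose next that $\omega_j^0=i\ge1$. If $N_i\ge1$, then
$$Q(0)\le m/(pL_i)\le\zeta^{-N_0}2^{-jN_i}.$$
The last expression also bounds $Q(0)$ when $N_i=0$, since it is then at least $1$. We have $Q(0)\le Q(0)^p$ and $(\ell-w)(\zeta^{-p}-1)\le pw$. The multinomial generating function therefore gives
$$E_0Q(0)\le\{1+pw-w(1-2^{-\sqrt j})\}^n\le e^{-b_jx},\qquad b_j=1-j^{-1/2}-2^{-\sqrt j}.\tag{14}$$
Note that $b_j\ge1/4$ and $b_j\to1$.

In the same case, put $Q'=Q(\omega_j\notin\{0,i\})$, and let $N'$ be the number of observations in the cells of $I_j$ other than the $i$th. If $N'=0$, comparison with the state $0$ gives $Q'\le2p$. Hence $E_0Q'\le2p+\delta x\le p(2+x)$. Comparison with the state $i$ gives
$$Q'\le\min(1,B^{1+N'-N_i})\le2^{1+N'-N_i},$$
so that $E_0Q'\le2(1+\delta w-w/2)^n\le2e^{-x/4}$. Taking the geometric mean of the two bounds,
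$$E_0Q'\le C\sqrt p\,e^{-x/10}.\tag{15}$$

Write $x_j=nw_j$. By (13)–(15), under the joint law of the sample and a posterior draw there are events $E_j,E_j'$ such that, uniformly in $f_0\in\mathbb S$,
$$nH_j\le(1+w_j/\ell_j)x_j\mathbf 1_{E_j}+2x_j\mathbf 1_{E_j'},\qquad \Pr(E_j)\le e^{-b_jx_j},\qquad \Pr(E_j')\le C\sqrt{p_j}\,e^{-x_j/10}.\tag{16}$$

*Summing over the blocks.* Fix $\tau\in(0,1)$. Since $w_{j+1}\le w_j/2$, the blocks with $x_j<\tau$ contribute at most $4\tau$ to $nh^2(f,f_0)$. The blocks with $x_j>1/\tau$ contribute at most $C\sum x_j^{-2}\le C\tau^2$ in expectation, so they contribute more than $\tau$ with probability at most $C\tau$.

Since $w_{j+1}/w_j\to0$, for large $n$ at most one other block remains, and its index $j$ tends to infinity with $n$. By (16), its expected contribution is at most $1/e+o(1)$. For $5\tau<M^2$, its contribution can exceed $M^2-5\tau$ only on $E_j'$, or on $E_j$ when $(1+w_j/\ell_j)x_j>M^2-5\tau$. Uniformly on $\mathbb S$, therefore,
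$$n\rho_n\le1/e+C\tau+o(1),\qquad q_n(\cdot,M)\le e^{-M^2+5\tau}+C\tau+o(1).$$
Letting $\tau\to0$ proves the upper bounds in (4). For infinitely many $n$ no block has $x_j\in[\tau,1/\tau]$, which proves the remark on lower limits in Section 4.

*Dimension.* For $k\ge8$, the number of $j\in(k/2,k]$ with $\omega^0_j\ne0$ has prior mean at least $\sqrt k/2$. By Chernoff's bound and the Borel–Cantelli lemma, it is almost surely at least $\sqrt k/4$ for all large $k$. If $w_{k+1}/2\le r^2<w_k/2$, then $h(f_\omega,f_0)\le r$ forces $\omega_j=\omega_j^0$ for all $j\le k$. Thus, for almost every $f_0$ and all small $r$,
$$\Pi\{h(f,f_0)\le r\}\le m_{\lceil k/2\rceil}^{-\sqrt k/4}\le2^{-k^{5/2}/16}.\tag{17}$$
As $\log(1/r)=O(k^2)$, this is $o(r^s)$ for every $s$. By the mass distribution principle, $\Pi$ vanishes on all sets of finite Hausdorff dimension. Corollary 1 now gives equality in (4).

*Part (a).* For any $f,f_0\in\mathbb S$, the block $I_j$ contributes at most $w_jm_j/\delta_j+2w_j$ to $d_2(f,f_0)$. This is summable when $m_j=2^{j^2}$. Every $\chi^2$-neighbourhood of $f_0$ therefore contains a set $\{f_\omega:\omega_j=\omega_j^0\text{ for }j\le k\}$, which has positive prior mass.

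*Part (b).* Let $n_k$ be the largest $n$ with $\psi_n^2\ge w_{k+1}/2$, or $0$ if there is none. Choose the sequence $(m_j)$ so that $m_j>\exp(n_{2j})$. By (17), for almost every $f_0$ we have $\Pi\{h(f,f_0)\le\psi_n\}<e^{-n}$ for all large $n$. Since $h^2\le d_{KL}$ and $\psi_n\to0$, condition (2) fails for large $n$ whenever $\phi_n\le\psi_n$. ∎

### A.5. Proof of Theorem 4

Choose a dense sequence $(g_k)_{k\ge4}$ of positive densities such that $g_k$ gives mass $2^{1-k}$ to $(0,2^{1-k}]$ and the numbers $\vartheta_k=\int_{1/2}^1g_k$ are distinct. Such a sequence is obtained by listing each member of a countable dense set infinitely often, and perturbing its successive occurrences by amounts tending to zero.

Let $\Pi^{(k)}$ be the law of the density equal to $f_\omega$ on $(0,2^{1-k}]$ and to $g_k$ elsewhere. Its support $\mathbb S_k$ lies within squared distance $2^{2-k}$ of $g_k$, and the sets $\mathbb S_k$ are disjoint. The proof of Theorem 3 applies to each $\Pi^{(k)}$. Every mixture $\Pi=\sum\pi_k\Pi^{(k)}$ with positive weights is therefore infinite-dimensional and has full support.

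For $j\ne k$, let $a_{jk}<1$ be the affinity between the Bernoulli laws with parameters $\vartheta_j$ and $\vartheta_k$. Choose the weights to decrease so fast that
$$\sum_{j\ne k}\sqrt{\pi_j\pi_k}\sum_nn\,a_{jk}^n<\infty .$$
Let $G_k$ be the marginal density of $n$ observations under $\Pi^{(k)}$. Recording only which observations exceed $1/2$ shows that $\int\sqrt{G_jG_k}\le a_{jk}^n$. Hence
$$\int_{\mathbb S_j}E_0\Pi_n(\mathbb S_k)\,\Pi(df_0)=\int\frac{\pi_jG_j\,\pi_kG_k}{\sum_i\pi_iG_i}\,d\lambda^n\le\sqrt{\pi_j\pi_k}\,a_{jk}^n .$$
Multiplying by $n$ and summing over $n$ and $k\ne j$, we find that $nE_0\Pi_n(\mathbb S_j^c)\to0$ for almost every $f_0\in\mathbb S_j$.

Conditioned on $\mathbb S_j$, the posterior is the one arising from $\Pi^{(j)}$. Since $h^2\le2$, the upper bounds in (4) carry over to almost every $f_0$. The reverse inequalities are given by Corollary 1. ∎
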